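\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\hh}{\mathsf h}
\newcommand{\HH}{\mathsf H}
\newcommand{\ga}{\mathsf a}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\MI}{I}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
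\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sech}{sech}

\title{The Exact Value of Delayed Information in Gaussian Markets\\
and a Latency Law for Fractional Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exponential utility maximization in continuous time, over simple
strategies, when observations reach the investor on a deterministic schedule.
For centered, mean-square continuous, jointly Gaussian prices and observations
we show that one measure on pairs of times gives the value of every schedule:
the certainty equivalent is the mass of the pairs (observation time, trading
time) that the schedule permits. The distribution function of this measure is
the mutual information between past observations and future price increments.
The price need not be a semimartingale.

For fractional Brownian motion with Hurst index $H\ne\frac12$ we compute the
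measure. The value under a constant delay $\delta>0$ is finite, is given by an
explicit integral, and is the limit of the discrete-time values, which answers a
question of Dolinsky and Zuk. On a horizon $T$ it is asymptotic to
$(H-\frac12)^2\,T/(2\delta)$ as $\delta\to0$. Finally, we prove that the same law,
with the same constant, holds for scalar non-Gaussian prices
$dS=m(S)\,dt+\sigma(S)\,dB^H$ with trading from time $\delta$ on, whenever
$m\in C_b^1$, $\sigma\in C_b^2$ and $\inf\sigma>0$.
\end{abstract}

\noindent\textbf{Key words.} exponential utility maximization, delayed
information, inverse decomposition, mutual information, fractional Brownian
motion, relative entropy

\smallskip
\noindent\textbf{MSC codes.} 91G10, 60G15, 60G22, 47B35, 15B48

\section{Introduction}\label{sec:intro}

We study an investor with exponential utility and unit risk aversion whose
position at time $t\in[0,T]$ may depend only on what was observed up to time
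$\tau(t)$, for a deterministic nondecreasing function $\tau$. Our first main
result is a formula for the optimal certainty equivalent, valid whenever prices and
observations are centered, jointly Gaussian and mean-square continuous:
\[
\cV(\tau)=\mu\{(s,t):\ s<\tau(t-)\}.
\]
The measure $\mu$ does not depend on $\tau$. The mass it gives to
$[0,s)\times(t,T]$ is the mutual information between the observations before $s$
and the price increments after $t$. Our second main result concerns prices driven
by a fractional Brownian motion $B^H$ with $H\neq\frac12$. We prove that the value
$\cV_\delta$ under a constant delay $\delta$ is finite, although trading may be
arbitrarily frequent, and that
\begin{equation}\label{eq:law}
\lim_{\delta\downarrow0}\ \delta\,\cV_\delta=\tfrac12\bigl(H-\tfrac12\bigr)^2\,T .
\end{equation}
This holds for $B^H$ itself, and also for the non-Gaussian prices
$dS=m(S)\,dt+\sigma(S)\,dB^H$ with $m\in C^1_b$, $\sigma\in C^2_b$ and
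$\inf\sigma>0$, traded from time $\delta$ on. To leading order, the worth of speed
in these markets depends on the Hurst index and on no other feature of the price.

Our starting point is the decomposition $A=(B^*)^{-1}+C^*$ of Dolinsky and Zuk
\cite{DZ26}, which solves the discrete-time Gaussian problem under general linear
information through a log-determinant minimization. For a constant delay in
discrete time the problem was solved in \cite{DZ23}. There the authors observed
numerically that, for fractional Brownian motion, the value seems to approach a
nontrivial limit when the grid is refined at a fixed delay, and they left its
scaling for future work. In continuous time, Dolinsky \cite{D25} solved the
problem for Gaussian laws equivalent to Wiener measure, by means of kernel
equations, and obtained closed forms for the Ornstein--Uhlenbeck process in
\cite{D26b}. That hypothesis excludes $B^H$, which admits arbitrage in the absence
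of delay \cite{Rogers}. Known remedies are waiting times between trades
\cite{Cheridito} and transaction costs \cite{Guasoni}. Optimal trading of $B^H$ on
a fine grid, without delay, is analyzed in \cite{GMR} and \cite{D26a}.
Martingale measures for delayed information in discrete time are characterized in
\cite{KS}.

The proof of the value formula rests on the fact that, for nested information, the
decomposition of \cite{DZ26} can be computed one Cholesky column at a time. For
band patterns this is the classical band extension \cite{DG}, and the resulting
product formula is the factorization of a determinant by Schur parameters
\cite{Const}. We write the formula in terms of mutual informations only. In that
form it makes no reference to coordinates or to a precision operator, and it
passes to the continuous-time limit. It follows in particular that the value of
information is additive over schedules. A link between mutual information and the
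utility gain from one extra signal is well known for logarithmic insiders
\cite{AIS}.

For $B^H$ we express $\mu$ through a Hankel operator. The mutual information
between two separated intervals of $B^H$ was shown to be finite by Norros and
Saksman \cite{NS}, who also found its decay at large distance. Here it is the
behavior at small distance that matters. We obtain an exact value for every
schedule with $\tau(t)\le t$, an integral test for finiteness, the convergence
suggested in \cite{DZ23}, and the law \eqref{eq:law}.

For fractional diffusions the Gaussian formula no longer applies, and we prove
\eqref{eq:law} by two matching constructions. The upper bound comes from a measure
under which the price is exactly a martingale for the delayed investor, and whose
entropy we compute to leading order. The lower bound comes from bounded strategies
that survive a nonlinear change of the price.

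\smallskip
\noindent\textbf{Outline.}
Section~\ref{sec:value} states and proves the value theorem and records some of its
consequences. Section~\ref{sec:fbm} treats fractional Brownian motion.
Section~\ref{sec:sde} proves the latency law for fractional diffusions, and
Section~\ref{sec:conclusion} lists what remains open. Two technical proofs are
given in the appendices.

\section{Value Theorem}\label{sec:value}

Let $(X_t,Y_t)_{0\le t\le T}$ be a centered, mean-square continuous Gaussian process
in $\R^d\times\R^{d'}$ with $Y_0=0$, and assume that it generates the underlying
$\sigma$-field. Here $X$ is the price and $Y$ is what the investor observes. The basic
case is $Y=X$. Define the closed subspaces of $L^2(\PP)$
\[
\cO_s:=\overline{\spn}\{Y^i_r:\ r\le s,\ i\le d'\},\qquad
\cT_t:=\overline{\spn}\{X^i_u-X^i_t:\ u\ge t,\ i\le d\}.
\]
A \emph{schedule} is a nondecreasing map $\tau:[0,T]\to[0,T]$. A \emph{simple gain}
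is a finite sum
\[
G=\sum_k\gamma_k\cdot(X_{t_{k+1}}-X_{t_k}),\qquad 0\le t_1<t_2<\dots\le T,
\]
with $\gamma_k$ bounded and $\sigma(\cO_{\tau(t_k)})$-measurable. Simple gains form a
linear space. The \emph{value} is the optimal certainty equivalent
\[
\cV(\tau):=\sup_G\,\bigl(-\log\E e^{-G}\bigr)\in[0,\infty].
\]
We write $\Ent(\QQ\,|\,\PP)$ for relative entropy. A \emph{martingale measure} is a
probability $\QQ$ with $\Ent(\QQ\,|\,\PP)<\infty$ and $\E_\QQ G=0$ for all simple gains.

The mutual information between closed subspaces $\cO,\cT$ of a Gaussian Hilbert
space, with orthogonal projections $\Pi_\cO,\Pi_\cT$, is
\[
\MI(\cO;\cT)=-\tfrac12\log\det(\Id-\Pi_\cO\Pi_\cT\Pi_\cO)\in[0,\infty];
\]
see \cite{GY} or \cite[Section~3]{NS}. It is monotone in both arguments, equals the
supremum over finite-dimensional subspaces, and is lower semicontinuous in the
vectors spanning such subspaces. Hence
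\begin{equation}\label{eq:approx}
\cO^n\subset\cO,\quad \cT^n\subset\cT,\quad
\Pi_{\cO^n}\to\Pi_\cO,\ \Pi_{\cT^n}\to\Pi_\cT\ \text{strongly}
\ \Longrightarrow\ \MI(\cO^n;\cT^n)\to\MI(\cO;\cT).
\end{equation}
Set $\cI(s,t):=\MI(\cO_s;\cT_t)$ and
$R_\tau:=\{(s,t)\in[0,T]\times(0,T]:\ s<\tau(t-)\}$.

\begin{theorem}[Value of a schedule]\label{thm:value}
There is a Borel measure $\mu$ on $[0,T]^2$, possibly infinite, with
\begin{equation}\label{eq:mu}
\mu\bigl([0,s)\times(t,T]\bigr)=\cI(s,t),\qquad s,t\in[0,T],
\end{equation}
such that the following holds for every schedule $\tau$.
\begin{enumerate}
\item[\textbf{(i)}] $\cV(\tau)=\mu(R_\tau)$.
\item[\textbf{(ii)}] If $\mu(R_\tau)<\infty$, there is a unique martingale measure
$\hat\QQ$ of minimal entropy. It is centered Gaussian and equivalent to $\PP$, its
entropy is $\cV(\tau)$, and it makes $\cO_{\tau(t)}$ and $\cT_t$ independent for every
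$t$. Every maximizing sequence of simple gains converges in probability to
\[
\hat G:=\cV(\tau)-\log\frac{d\hat\QQ}{d\PP}.
\]
Moreover, $\hat G$ is a limit in probability of gains of strategies linear in $Y$.
\item[\textbf{(iii)}] If $\mu(R_\tau)=\infty$, there is no martingale measure, and there
are simple gains $G_n$ with $G_n\to+\infty$ in probability and $\E G_n^-\to0$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first computes the decomposition of \cite{DZ26} for
nested constraints. The second is the usual entropic duality \cite{Fri,Del}, in the
form that we need; it is proved in Appendix~\ref{app:duality}.

\begin{lemma}[Elimination]\label{lem:elim}
Let $\{0\}=\cO_0\subset\cO_1\subset\dots\subset\cO_m$ and $\cT_1\supset\dots\supset\cT_m$ be
subspaces of a finite-dimensional space of centered, jointly Gaussian variables. Let
$v$ be the infimum of $\Ent(\QQ\,|\,\PP)$ over all $\QQ$ of finite entropy with
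\begin{equation}\label{eq:constraints}
\E_\QQ[pq]=0\qquad\text{for all }k,\ p\in\cO_k,\ q\in\cT_k .
\end{equation}
If $\cO_k\cap\cT_k\ne\{0\}$ for some $k$, then $v=\infty$. Otherwise
\begin{equation}\label{eq:elim}
v=\sum_{k=1}^m\bigl(\MI(\cO_k;\cT_k)-\MI(\cO_{k-1};\cT_k)\bigr),
\end{equation}
and $v$ is attained by a centered Gaussian measure with density $e^{v-G^*}$, where
$G^*$ is a linear combination of the products $pq$ in \eqref{eq:constraints}.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $e=(e_1,\dots,e_n)^\top$ of the space in which every
$\cO_k$ is spanned by an initial segment, and identify the space with $\R^n$. Let
$\cS$ be the span of the matrices $pq^\top+qp^\top$ with $p\in\cO_k$, $q\in\cT_k$,
$k\le m$. If $\QQ$ has finite entropy, then $B:=\E_\QQ[ee^\top]$ is finite and positive
definite, and \eqref{eq:constraints} says that $B\in\cS^\perp$. This is impossible if
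some $\cO_k\cap\cT_k$ is nontrivial, so assume that none is. Let $\QQ_B$ have density
$(\det B)^{-1/2}\exp(\frac12e^\top(\Id-B^{-1})e)$. Then
\[
\Ent(\QQ\,|\,\PP)=\Ent(\QQ\,|\,\QQ_B)+h(B),\qquad h(B):=\tfrac12(\tr B-n-\log\det B),
\]
so $v$ is the infimum of $h$ over the positive definite matrices in $\cS^\perp$.

Write $B=LL^\top$, with $L$ lower triangular with positive diagonal and columns
$l_1,\dots,l_n$. Since $L^\top$ maps each $\cO_k$ onto itself, $B\in\cS^\perp$ if and only if
$l_j\perp\cT_k$ whenever $e_j\in\cO_k$. Put
\[
N_j:=\spn(e_1,\dots,e_{j-1})+\cT_k\qquad\text{if }e_j\in\cO_k\setminus\cO_{k-1},
\]
and $N_j:=\spn(e_1,\dots,e_{j-1})$ if $e_j\notin\cO_m$. As the $\cT_k$ decrease,
triangularity and the constraints together say that $l_j\perp N_j$ for all $j$. Let
$r_j$ be the component of $e_j$ orthogonal to $N_j$. It is nonzero because
$\cO_k\cap\cT_k=\{0\}$. Then
\[
h(B)=\sum_j\Bigl(\tfrac12(|l_j|^2-1)-\log\langle l_j,r_j\rangle\Bigr)\ge-\sum_j\log|r_j| ,
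\]
with equality exactly when $l_j=r_j/|r_j|$ for all $j$. The minimizer is thus
$B^*=\sum_jr_jr_j^\top/|r_j|^2$.

If $\cO=\spn(e_1,\dots,e_i)$, then $\det(\Id-\Pi_\cO\Pi_\cT\Pi_\cO)$ is the Gram determinant
of the vectors $(\Id-\Pi_\cT)e_j$, $j\le i$. By Gram--Schmidt,
\begin{equation}\label{eq:GS}
\MI(\cO;\cT)=-\sum_{j\le i}\log\operatorname{dist}\bigl(e_j,\ \spn(e_1,\dots,e_{j-1})+\cT\bigr),
\end{equation}
and \eqref{eq:elim} follows. Finally, the first-order condition at $B^*$ is
$C^*:=\Id-(B^*)^{-1}\in\cS$. This is the decomposition of \cite{DZ26} for $A=\Id$. Since
$\tr B^*=n$, the density of $\QQ_{B^*}$ is $e^{v-G^*}$ with $G^*=-\frac12e^\top C^*e$.
\end{proof}

\begin{lemma}[Duality]\label{lem:dual}
Let $\mathcal K$ be a linear space of random variables with $\E e^{G}<\infty$ for all
$G\in\mathcal K$. Then
\[
\sup_{G\in\mathcal K}\bigl(-\log\E e^{-G}\bigr)
=\inf\bigl\{\Ent(\QQ\,|\,\PP):\ \E_\QQ G=0\ \text{for all }G\in\mathcal K\bigr\}.
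\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We construct $\mu$ in Step~1, approximate $\mu(R_\tau)$ by finite-dimensional problems
in Step~2, and identify it with the value in Steps~3 and~4.

\smallskip
\emph{Step 1: Construction of $\mu$.}
We have $\cI(0,t)=\cI(s,T)=0$. By mean-square continuity and \eqref{eq:approx},
$\cI(s',t')\uparrow\cI(s,t)$ as $s'\uparrow s$ and $t'\downarrow t$. Next, if $s\le s'$,
$t\le t'$ and $\cI(s',t)<\infty$, then
\[
\cI(s',t)\ \ge\ \cI(s,t)+\cI(s',t')-\cI(s,t').
\]
Indeed, the constraint \eqref{eq:constraints} for the pair $(\cO_{s'},\cT_t)$ implies
the constraints for the two pairs $(\cO_s,\cT_t)$ and $(\cO_{s'},\cT_{t'})$. It remains to
apply Lemma~\ref{lem:elim} to finite-dimensional approximations and to use
\eqref{eq:approx}.

On each rectangle $[0,s)\times(t,T]$ with $\cI(s,t)<\infty$, the function $\cI$ therefore
defines a Lebesgue--Stieltjes measure. These measures are consistent, and they define
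$\mu$ on the union $\mathsf F$ of all such rectangles, which is relatively open. Give
infinite mass to every point outside $\mathsf F$. If a rectangle $[0,s)\times(t,T]$ is not
contained in $\mathsf F$, both sides of \eqref{eq:mu} are infinite. If it is contained in
$\mathsf F$, then $\cI(s',t')<\infty$ for all $s'<s$, $t'>t$, and \eqref{eq:mu} follows by
monotone convergence.

Let $0=s_0\le s_1\le\dots\le s_m$ and $t_1<\dots<t_m$. The staircase
$U=\bigcup_k[0,s_k)\times(t_k,T]$ is the disjoint union of the sets
$[s_{k-1},s_k)\times(t_k,T]$. Hence
\begin{equation}\label{eq:stair}
\mu(U)=\sum_k\bigl(\cI(s_k,t_k)-\cI(s_{k-1},t_k)\bigr)
\end{equation}
if all $\cI(s_k,t_k)$ are finite, and $\mu(U)=\infty$ otherwise.

\smallskip
\emph{Step 2: Finite-dimensional problems.}
Take increasing finite sets $\pi_n\subset[0,T]$ that contain $0$ and $T$ and have dense
union. For $t\in\pi_N$ let $\cO^N_{\tau(t)}\subset\cO_{\tau(t)}$ and $\cT^N_t\subset\cT_t$ be
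the subspaces obtained by using only times in $\pi_N$. For $n\le N$ let $v_{n,N}$ be the
infimum in Lemma~\ref{lem:elim} for the pairs $(\cO^N_{\tau(t)},\cT^N_t)$, $t\in\pi_n$. It
is nondecreasing in $n$ and in $N$, because constraints are added. By
\eqref{eq:approx}, \eqref{eq:elim} and \eqref{eq:stair},
\[
\lim_{N\to\infty}v_{n,N}=\mu(U_n),\qquad U_n:=\bigcup_{t\in\pi_n}[0,\tau(t))\times(t,T].
\]
This includes the case $\mu(U_n)=\infty$, since
$v_{n,N}\ge\MI(\cO^N_{\tau(t)};\cT^N_t)$ for each $t\in\pi_n$. As $U_n\uparrow R_\tau$, we get
$v_n:=v_{n,n}\uparrow\mu(R_\tau)$.

\smallskip
\emph{Step 3: The lower bound.}
Let $\QQ$ be a martingale measure. Finite entropy makes all elements of the Gaussian
space square integrable under $\QQ$. Truncating $p$ therefore gives $\E_\QQ[pq]=0$ for
$p\in\cO^n_{\tau(t)}$ and $q\in\cT^n_t$, so $\Ent(\QQ\,|\,\PP)\ge v_n$ for all $n$. By
Lemma~\ref{lem:dual}, $\cV(\tau)\ge\mu(R_\tau)$. If $\mu(R_\tau)=\infty$, there are no
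martingale measures and there are simple gains with $\E e^{-G_n}\to0$. Markov's
inequality and $x^-\le e^{-x}$ then give \textbf{(iii)}.

\smallskip
\emph{Step 4: The optimal measure.}
Suppose $\mu(R_\tau)<\infty$, and let $\QQ_n$, with density $e^{v_n-G_n}$, attain $v_n$. We
follow Csisz\'ar's projection argument \cite{Csi}. For $N\ge n$ we have
$\E_{\QQ_N}G_n=0$, so $\Ent(\QQ_N\,|\,\QQ_n)=v_N-v_n$. By Pinsker's inequality, $\QQ_n$
converges in total variation to some $\hat\QQ\ll\PP$, and
$\Ent(\hat\QQ\,|\,\PP)\le\mu(R_\tau)$ by lower semicontinuity. As a limit of centered
Gaussian measures, $\hat\QQ$ is centered Gaussian. By the Feldman--H\'ajek dichotomy it
is equivalent to $\PP$.

For $t\in\pi_n$, the spaces $\cO^n_{\tau(t)}$ and $\cT^n_t$ are independent under all
$\QQ_N$ with $N\ge n$, hence under $\hat\QQ$. Independence passes to limits in
probability, so $\cO_{\tau(t)}$ and $\cT_t$ are $\hat\QQ$-independent for
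$t\in\bigcup_n\pi_n$. The same follows for all $t$ by approximation from the right. Thus
$\hat\QQ$ is a martingale measure, and Lemma~\ref{lem:dual} gives
$\cV(\tau)\le\Ent(\hat\QQ\,|\,\PP)\le\mu(R_\tau)$. With Step~3 this proves \textbf{(i)} and
the minimality of $\hat\QQ$. Uniqueness follows from strict convexity of the entropy.

The $G_n$ are gains of linear strategies, and $e^{v_n-G_n}\to d\hat\QQ/d\PP$ in $L^1$, so
$G_n\to\hat G$ in probability. Lastly, for a simple gain $G$ let $\QQ^G$ have density
$e^{-G}/\E e^{-G}$. Then $\Ent(\hat\QQ\,|\,\QQ^G)=\cV(\tau)+\log\E e^{-G}$, which tends to
zero along any maximizing sequence. Pinsker's inequality completes the proof of
\textbf{(ii)}.
\end{proof}

\subsection{Properties of the value}

\begin{enumerate}
\item \textbf{Additivity.} The regions of $\tau\vee\tau'$ and $\tau\wedge\tau'$ are
$R_\tau\cup R_{\tau'}$ and $R_\tau\cap R_{\tau'}$. Hence, for any two schedules,
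\[
\cV(\tau\vee\tau')+\cV(\tau\wedge\tau')=\cV(\tau)+\cV(\tau').
\]
Faster access during one period and faster access during another are thus neither
complements nor substitutes, even when the price has long memory.

\item \textbf{Waiting for the first observation.} The lower bound in Step~3 uses only
positions taken at times $t$ with $\cO_{\tau(t)}\ne\{0\}$. For the constant delay
$\tau(t)=(t-\delta)^+$, the value is therefore unchanged if no position may be held before
time $\delta$. We denote this value by $\cV_\delta$.
\end{enumerate}

\begin{example}[Ornstein--Uhlenbeck prices]
Let $Y=X$, $dX=-aX\,dt+dW$, $X_0=0$, and $w(t):=\Var X_t=(1-e^{-2at})/(2a)$. The space
$\cT_t$ is spanned by the variables $W_u-W_t-a(u-t)X_t$, $u\ge t$. It reveals $X_t$ up to
an independent error of variance $1/(a^2(T-t))$, so for $s\le t$
\[
\cI(s,t)=\frac12\log\frac{1+a^2(T-t)\,w(t)}{1+a^2(T-t)\,w(t-s)} .
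\]
Theorem~\ref{thm:value} gives
\[
\cV_\delta=\int_0^{T-\delta}\partial_s\cI(s,s+\delta)\,ds
=\frac{a^2e^{-2a\delta}}{2}\int_0^{T-\delta}\frac{q\,dq}{1+a^2w(\delta)\,q}.
\]
This is the value found in \cite[Theorem~2.1]{D26b} for a price started at its mean.
\end{example}

\section{Fractional Brownian Motion}\label{sec:fbm}

From now on $H\in(0,1)\setminus\{\frac12\}$ and
\[
\alpha:=H-\tfrac12 .
\]
In this section $X=Y=B^H$. We write $f\asymp g$ if $f/g$ lies between two positive
constants. For $u>0$ define
\begin{equation}\label{eq:h}
\hh(u):=\frac{\sin\pi\alpha}{\pi}\sum_{n\ge0}c_n\,e^{-(n+1-H)u},\qquad
c_n:=\frac{\Gamma(n+\frac32-H)^2}{n!\,\Gamma(n+2-2H)} .
\end{equation}
For $\ell>0$ let $\hh_\ell:=\hh(\ell+\cdot)\in L^2(0,\infty)$, and let $\HH_\ell$ be the
Hilbert--Schmidt operator on $L^2(0,\infty)$ with kernel $\hh(\ell+u+v)$. We shall see
that $\|\HH_\ell\|<1$. Set
\[
\Phi(\ell):=-\tfrac12\log\det(\Id-\HH_\ell^2),\qquad
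J(\ell):=\tfrac12\bigl\langle\hh_\ell,(\Id-\HH_\ell^2)^{-1}\hh_\ell\bigr\rangle,
\]
with $J(0):=\infty$ and $J(\infty):=0$.

Let $\cV_{n,D}$ be the optimal certainty equivalent in the discrete model of \cite{DZ23}.
There $B^H$ is traded on $n$ equal steps of $[0,T]$, and the position on step $j$ is any
function of the first $j-1-D$ increments.

\begin{theorem}[Fractional Brownian motion with delay]\label{thm:fbm}
\leavevmode
\begin{enumerate}
\item[\textbf{(i)}] For every schedule with $\tau(t)\le t$ for all $t$,
\begin{equation}\label{eq:fbmvalue}
\cV(\tau)=\int_0^TJ\bigl(\ell(t)\bigr)\,\frac{T\,dt}{t(T-t)},\qquad
\ell(t):=\log\frac{t\,(T-\tau(t))}{\tau(t)\,(T-t)}\in[0,\infty].
\end{equation}
The value is finite if and only if
\[
\int_0^T\Bigl(1+\frac1{\ell(t)}\Bigr)e^{-(2-2H)\ell(t)}\,\frac{dt}{t(T-t)}<\infty .
\]
\item[\textbf{(ii)}] For $0<\delta<T$ the value $\cV_\delta$ is positive and finite. It is a
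continuous function of $T/\delta$ alone, and
\[
\cV_\delta\sim\frac{(H-\frac12)^2}{2}\,\frac T\delta\qquad\text{as }T/\delta\to\infty .
\]
\item[\textbf{(iii)}] If $D_nT/n\to\delta\in(0,T)$, then $\cV_{n,D_n}\to\cV_\delta$.
\end{enumerate}
\end{theorem}

Part \textbf{(iii)} proves the convergence observed numerically in
\cite[Section~3]{DZ23}, and parts \textbf{(i)} and \textbf{(ii)} give the limit and its
scaling. For the proof, extend $B^H$ to the real line and let $\cH(a,b)$ be the closed
span of its increments within $[a,b]$. The next lemma is proved in
Appendix~\ref{app:hankel}.

\begin{lemma}\label{lem:hankel}
We have $\sup_{\ell>0}\|\HH_\ell\|<1$, and for $a<s<t<b$,
\[
\MI\bigl(\cH(a,s);\cH(t,b)\bigr)=\Phi\Bigl(\log\frac{(t-a)(b-s)}{(s-a)(b-t)}\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:J}
The function $\Phi$ is of class $C^2$ on $(0,\infty)$, with $\Phi'=-J$ and $\Phi(\infty)=0$.
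Moreover,
\begin{equation}\label{eq:J}
J(\ell)\asymp(1+1/\ell)\,e^{-(2-2H)\ell},\qquad
\lim_{\ell\downarrow0}\ell J(\ell)=\alpha^2/2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda:=\sin\pi\alpha$. The $c_n$ are positive and tend to $1$. Hence
$|\hh(u)|\asymp(1+1/u)e^{-(1-H)u}$, and $u\hh(u)\to\lambda/\pi$ as $u\downarrow0$. Comparing
kernels shows that $\HH_\ell^2=\int_\ell^\infty\hh_w\otimes\hh_w\,dw$, with convergence in
trace norm. This gives $\Phi(\infty)=0$ and $\Phi'=-J$. The function $J$ is $C^1$ because
$\ell\mapsto\hh_\ell$ is $C^1$ in $L^2$. Since $\sup_\ell\|\HH_\ell\|<1$, we have
$J(\ell)\asymp\|\hh_\ell\|^2$, which is the first claim in \eqref{eq:J}.

For the second, substitute $u=\ell(y-1)/2$. This gives
$\ell J(\ell)=\langle g_\ell,(\Id-\mathsf K_\ell^2)^{-1}g_\ell\rangle$ in $L^2(1,\infty)$, where
$\mathsf K_\ell$ is unitarily equivalent to $\HH_\ell$ and
\[
\mathsf K_\ell(y,y')=\tfrac\ell2\,\hh\bigl(\tfrac\ell2(y+y')\bigr)\to\frac{\lambda}{\pi(y+y')},
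\qquad g_\ell(y)=\mathsf K_\ell(y,1).
\]
The kernels are dominated by $C/(y+y')$, which defines a bounded operator. By dominated
convergence, $\mathsf K_\ell$ converges strongly and $g_\ell$ converges in norm. The uniform
bound on $\|\mathsf K_\ell\|$ lets us pass to the limit in the Neumann series.

The limit is diagonalized by the Mehler--Fock transform
$f\mapsto\int_1^\infty f(y)P_{-1/2+i\xi}(y)\,dy$, which is unitary onto
$L^2((0,\infty),\xi\tanh(\pi\xi)\,d\xi)$. The Legendre functions satisfy
\[
\int_1^\infty\frac{P_{-1/2+i\xi}(y')}{y+y'}\,dy'=\pi\sech(\pi\xi)\,P_{-1/2+i\xi}(y),
\qquad P_{-1/2+i\xi}(1)=1;
\]
see \cite{Yaf}. So the limit operator becomes multiplication by $\lambda\sech\pi\xi$, and
the limit vector becomes the function $\lambda\sech\pi\xi$. Integrating by parts,
\[
\lim_{\ell\downarrow0}\ell J(\ell)
=\int_0^\infty\frac{\lambda^2\,\xi\tanh\pi\xi}{\cosh^2\pi\xi-\lambda^2}\,d\xi
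=-\frac1{2\pi}\int_0^\infty\log\bigl(1-\sin^2(\pi\alpha)\sech^2\pi\xi\bigr)\,d\xi .
\]
The right-hand side vanishes at $\alpha=0$. Its derivative in $\alpha$ is
\[
\int_0^\infty\frac{\sin2\pi\alpha}{\cosh2\pi\xi+\cos2\pi\alpha}\,d\xi=\alpha ,
\]
so it equals $\alpha^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fbm}]
\textbf{(i)} Let $x(t):=\log\frac t{T-t}$. By Lemma~\ref{lem:hankel},
$\cI(s,t)=\Phi(x(t)-x(s))$ for $0<s<t<T$. Thus $\mu$ has the density
\[
\Phi''\bigl(x(t)-x(s)\bigr)\,x'(s)\,x'(t)
\]
on this triangle. The edges $s=0$ and $t=T$ of $\{s<t\}$ carry no mass, because
$\Phi(\infty)=0$. Since $R_\tau\subset\{s<t\}$ and $\tau(t-)=\tau(t)$ almost everywhere,
integrating the density over $s<\tau(t)$ gives \eqref{eq:fbmvalue}. The test follows from
\eqref{eq:J}.

\textbf{(ii)} For a constant delay, \eqref{eq:fbmvalue} reads
\[
\delta\,\cV_\delta=\int_\delta^T\frac{\delta T}{t(T-t)}\,J\bigl(\log(1+y_\delta(t))\bigr)\,dt,
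\qquad y_\delta(t):=\frac{\delta T}{(t-\delta)(T-t)} .
\]
Rescaling $t$ shows that $\cV_\delta$ depends only on $T/\delta$, so we may fix $T$. The
integrand is positive. By \eqref{eq:J} it is at most
\[
y_\delta\,J\bigl(\log(1+y_\delta)\bigr)\le C\bigl(1+y_\delta^{(2H-1)^+}\bigr).
\]
As $2H-1<1$, this is bounded in $L^q(dt)$ for some $q>1$, uniformly for
$\delta\le\delta_0<T$. For each $t\in(0,T)$ the integrand tends to $\alpha^2/2$ as
$\delta\downarrow0$, again by \eqref{eq:J}. Finiteness, continuity and the limit now follow
from Vitali's theorem.

\textbf{(iii)} By \cite[Theorem~1.1]{DZ23}, $\cV_{n,D}$ is the number
$v=-\frac12\log\det B^*$ of Lemma~\ref{lem:elim}, with $\cO_k$ spanned by the first $k$
increments and $\cT_k$ by those of index greater than $k+D$. Put $\delta_n:=D_nT/n$. The
measure $\hat\QQ$ for the delay $\delta_n$ satisfies these constraints, so
$\cV_{n,D_n}\le\cV_{\delta_n}\to\cV_\delta$.

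Conversely, fix $\delta'\in(\delta,T)$ and times $\delta'<t_1<\dots<t_m<T$, and let
$s_k:=t_k-\delta'$. For large $n$, the discrete constraints include those for the pairs
formed by the grid increments within $[0,s_k]$ and within $[t_k,T]$. By
\eqref{eq:approx}, \eqref{eq:elim} and \eqref{eq:stair}, $\liminf_n\cV_{n,D_n}$ is at least
the mass of the staircase with corners $(s_k,t_k)$. Refining the staircase gives
$\liminf_n\cV_{n,D_n}\ge\cV_{\delta'}$. Let $\delta'\downarrow\delta$.
\end{proof}

\begin{remark}
A delay that is positive at every $t>0$ need not be enough. For $\tau(t)=qt$ with
$0<q<1$, the integral test fails at $t=0$, and Theorem~\ref{thm:value}\textbf{(iii)}
provides a free lunch.
\end{remark}

\section{Fractional Diffusions}\label{sec:sde}

We now leave the Gaussian setting. Let $m\in C^1_b(\R)$ and $\sigma\in C^2_b(\R)$ with
$\inf\sigma>0$. We interpret
\begin{equation}\label{eq:sde}
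dS_t=m(S_t)\,dt+\sigma(S_t)\,dB^H_t,\qquad S_0\in\R,
\end{equation}
in the usual pathwise way, which is the Young solution when $H>\frac12$. That is,
$S=F(U)$, where
\[
F'=\sigma\circ F,\quad F(0)=S_0,\qquad
U_t=B^H_t+\int_0^t\beta(U_r)\,dr,\quad \beta:=(m/\sigma)\circ F .
\]
The function $\beta$ is bounded and Lipschitz, $F',F'',F'''$ are bounded, and $\inf F'>0$.
Let $\cV_\delta(S)$ be the supremum of $-\log\E e^{-G}$ over the finite sums
\[
G=\sum_k\gamma_k\,(S_{t_{k+1}}-S_{t_k}),\qquad\delta\le t_1<t_2<\dots\le T,
\]
with $\gamma_k$ bounded and $\sigma(S_r:r\le t_k-\delta)$-measurable.

\begin{theorem}[Latency law]\label{thm:sde}
Let $H\in(0,1)\setminus\{\frac12\}$, $m\in C_b^1$, $\sigma\in C_b^2$ and $\inf\sigma>0$, and let
$S$ solve \eqref{eq:sde}. Then $\cV_\delta(S)<\infty$ for every $\delta\in(0,T)$, and
\[
\lim_{\delta\downarrow0}\ \delta\,\cV_\delta(S)=\tfrac12\bigl(H-\tfrac12\bigr)^2\,T .
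\]
\end{theorem}

We use the fractional integral and derivative
\[
\partial^{-a}f(t):=\frac1{\Gamma(a)}\int_0^t\frac{f(r)\,dr}{(t-r)^{1-a}},\qquad
\partial^{a}f(t):=\frac1{\Gamma(1-a)}\Bigl(\frac{f(t)}{t^a}+a\int_0^t\frac{f(t)-f(r)}{(t-r)^{1+a}}\,dr\Bigr).
\]
The first is defined for $a>0$. The second is defined for $0<a<1$ and $f$ H\"older of order
greater than $a$. For either sign of $\alpha$ we have
$\partial^{-1-\alpha}\partial^\alpha f=\int_0^\cdot f$; see \cite{SKM}. Let
$K_0(t):=t^\alpha/\Gamma(1+\alpha)$ be the moving-average kernel of $B^H$.

Lemma~\ref{lem:kernel} modifies $K_0$ so that its memory ends at time $1$, and computes the
cost of doing so. It drives the upper bound. Lemma~\ref{lem:bounded} supplies the strategies
for the lower bound.

\begin{lemma}\label{lem:kernel}
The function
\[
K(t):=K_0(t)+\frac{\alpha}{\Gamma(1+\alpha)}\int_0^tr^{\alpha-1}
\bigl((1-r)^\alpha\mathbf 1_{r<1}-1\bigr)\,dr
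\]
is constant on $[1,\infty)$. Moreover, $K=K_0+\partial^{-1-\alpha}\kappa$ for a function
$\kappa\in L^2(0,\infty)$ with $\|\kappa\|^2=\alpha^2$.
\end{lemma}

\begin{proof}
Differentiation gives $K'=0$ on $(1,\infty)$. We use the Mellin transform
$f\mapsto\int_0^\infty f(t)t^{z-1}dt$ on the line $z=\frac12+i\xi$, which is unitary from
$L^2(0,\infty)$ onto $L^2(d\xi/2\pi)$. The map
\[
\kappa\mapsto t^{-1-\alpha}\,\partial^{-1-\alpha}\kappa(t)
=\frac1{\Gamma(1+\alpha)}\int_0^1(1-w)^\alpha\kappa(tw)\,dw
\]
is bounded on $L^2(0,\infty)$ and has the multiplier $\Gamma(1-z)/\Gamma(2+\alpha-z)$. The
function $t^{-1-\alpha}(K-K_0)(t)$ is in $L^2(0,\infty)$. By Fubini's theorem and the
analytically continued beta integral, its transform is
\[
\frac{\alpha}{\Gamma(1+\alpha)(1+\alpha-z)}\int_0^\infty r^{z-2}
\bigl((1-r)^\alpha\mathbf 1_{r<1}-1\bigr)\,dr
=\frac{\alpha\,\Gamma(z-1)}{(1+\alpha-z)\,\Gamma(z+\alpha)} .
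\]
We therefore take for $\kappa$ the real function with transform
\[
\frac{\alpha}{z-1}\cdot\frac{\Gamma(z)\,\Gamma(1-z+\alpha)}{\Gamma(1-z)\,\Gamma(z+\alpha)} .
\]
The second factor has modulus one, because $1-z=\bar z$. Hence
$\|\kappa\|^2=\frac{\alpha^2}{2\pi}\int_\R(\xi^2+\frac14)^{-1}d\xi=\alpha^2$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let $\xi_j:=B^H_j-B^H_{j-1}$ and $0<\rho<\alpha^2/2$. There are $D\in\mathbb N$ and $M<\infty$
with the following property. For all large $n$ there are $\theta_1,\dots,\theta_n$, bounded by
$M$, such that $\theta_j=0$ for $j\le D$, each $\theta_j$ is a function of
$\xi_1,\dots,\xi_{j-1-D}$, and
\[
\E\exp\Bigl(-\sum_{j=1}^n\theta_j\xi_j\Bigr)\le e^{-\rho n/D}.
\]
\end{lemma}

\begin{proof}
For a stationary Gaussian sequence $\eta$ with spectral density $p$, put
\[
\cR_D(p):=\frac12\log\frac{\Var(\eta_0\,|\,\eta_i,\ i<0)}
{\Var(\eta_0\,|\,\eta_i,\ i<0\text{ or }i>D)} .
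\]
The spectral density $f$ of $\xi$ is continuous and positive away from $0$, and
$f(\omega)\asymp|\omega|^{1-2H}$ near $0$ \cite{Sinai}. So $\log f$ and $1/f$ are integrable,
and both variances are positive for $p=f$. The quantity $\cR_0(f)$ is the growth rate found
in \cite{D26a} for trading without delay. We will use the following consequence of
\eqref{eq:GS}, which extends to infinite-dimensional $\cO$ by \eqref{eq:approx}:
\begin{equation}\label{eq:chain}
\MI(\cO+\R\eta_0;\cT)=\MI(\cO;\cT)+\frac12\log\frac{\Var(\eta_0\,|\,\cO)}{\Var(\eta_0\,|\,\cO+\cT)} .
\end{equation}

\smallskip
\emph{Step 1: $\liminf_{D\to\infty}D\,\cR_D(f)\ge\alpha^2/2$.}
Fix $\epsilon>0$ and $b>1+\epsilon$. By self-similarity we may realize $\xi$ as the normalized
increments of $B^H$ on the grid $\mathbb Z/D$. Let $\cO^D_s$ and $\cT^D$ be the closed spans of
the grid increments within $(-\infty,s]$ and within $[1+\epsilon,b]$. For
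$1\le j\le\epsilon D$, the space $\cT^D$ involves only $\xi_i$ with $i>j+D$. Applying
\eqref{eq:chain} to these $\xi_j$ in turn gives
\[
\MI(\cO^D_\epsilon;\cT^D)-\MI(\cO^D_0;\cT^D)\le\epsilon D\,\cR_D(f).
\]
By \eqref{eq:approx} and Lemma~\ref{lem:hankel} with $a\to-\infty$, the left-hand side
converges, as $D\to\infty$, to $\int_{\ell_1}^{\ell_2}J(\ell)\,d\ell$, where
\[
\ell_1:=\log\frac{b-\epsilon}{b-1-\epsilon},\qquad\ell_2:=\log\frac{b}{b-1-\epsilon}.
\]
As $b\to\infty$ we have $\ell_1\to0$ and $\ell_2/\ell_1\to1+\epsilon$. By \eqref{eq:J} the
integral tends to $\frac{\alpha^2}2\log(1+\epsilon)$. Letting $\epsilon\downarrow0$ proves the
claim. From now on fix $D$ with $\cR_D(f)>\rho/D$.

\smallskip
\emph{Step 2: Comparison with a finitely dependent sequence.}
Since $f$ may be unbounded, we pass to the differences $\eta_j:=\xi_j-\xi_{j-1}$. Their spectral
density $f_1=|1-e^{i\omega}|^2f$ is continuous, and $\log f_1$ is integrable. Ces\`aro means of
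$\xi$ tend to $0$ in $L^2$. Therefore $\{\eta_i\}_{i<0}$ and $\{\xi_i\}_{i<0}$ have the same
closed span, and so do $\{\eta_i\}_{i>D+1}$ and $\{\xi_i\}_{i>D}$. It follows that
$\cR_{D+1}(f_1)=\cR_D(f)$.

Let $p>f_1$ be even trigonometric polynomials converging uniformly to $f_1$. The numerator in
$\cR_{D+1}(p)$ is at least the one for $f_1$. The denominator is an infimum of integrals
$\frac1{2\pi}\int|\varphi|^2p$ over a fixed set of trigonometric polynomials $\varphi$, so it is
upper semicontinuous in $p$. Also $\int\log(p/f_1)\to0$ by dominated convergence. We can
therefore fix $p$, of some degree $q$, such that
\begin{equation}\label{eq:p}
\cR_{D+1}(p)-\varepsilon_p>\rho/D,\qquad
\varepsilon_p:=\frac1{4\pi}\int_{-\pi}^\pi\log\frac p{f_1}.
\end{equation}
Let $\PP_p$ be the law of $(\eta_2,\dots,\eta_n)$ when the spectral density is $p$. Its Toeplitz
covariance matrix dominates the true one. So the density of the true law with respect to
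$\PP_p$ is at most the square root of the ratio of the two determinants. By Szeg\H{o}'s limit
theorem, this bound is $e^{n\varepsilon_p+o(n)}$.

\smallskip
\emph{Step 3: Independent blocks.}
Under $\PP_p$, consider a block of $L$ consecutive variables, labeled $\eta_1,\dots,\eta_L$, and
gains $\sum_{j\ge D+3}\vartheta_j\eta_j$ with $\vartheta_j$ a bounded function of
$\eta_1,\dots,\eta_{j-D-2}$. As in Step~3 of the proof of Theorem~\ref{thm:value},
Lemmas~\ref{lem:elim} and~\ref{lem:dual} and \eqref{eq:chain} show that the value of this block
is at least
\[
v_L:=\sum_{k=1}^{L-D-2}\frac12\log\frac{\Var(\eta_k\,|\,\eta_1,\dots,\eta_{k-1})}
{\Var(\eta_k\,|\,\eta_1,\dots,\eta_{k-1},\eta_{k+D+2},\dots,\eta_L)} .
\]
The terms are nonnegative and converge to $\cR_{D+1}(p)$ as $k$ and $L-k$ tend to infinity. By
\eqref{eq:p} we can fix $L$ with $(v_L-1)/(L+q)-\varepsilon_p>\rho/D$. Fix also a bounded strategy
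on the block whose certainty equivalent is at least $v_L-1$.

Repeat this strategy on $\lfloor(n-1)/(L+q)\rfloor$ blocks in $\{2,\dots,n\}$, separated by gaps of
$q$ indices, and set $\vartheta_j=0$ elsewhere. The blocks are independent under $\PP_p$. With the
density bound of Step~2, this gives
$\E\exp(-\sum_j\vartheta_j\eta_j)\le e^{-\rho n/D}$ for large $n$. Finally,
$\sum_j\vartheta_j\eta_j=\sum_j\theta_j\xi_j$ with $\theta_j:=\vartheta_j-\vartheta_{j+1}$, and these
$\theta_j$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sde}]
Step~1 removes the drift. Steps~2 and~3 prove the upper bound, and Step~4 proves the lower bound.
Constants $C$ do not depend on $\delta$.

A constant multiple of $B^H$ can be absorbed into $\sigma$. In Steps~1--3 we therefore take the
driving noise in the Mandelbrot--Van Ness form \cite{MVN},
\[
X_t=\int_0^tK_0(t-r)\,dW_r+Z_t,\qquad
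Z_t:=\int_{-\infty}^0\bigl(K_0(t-r)-K_0(-r)\bigr)\,dW_r,
\]
where $W$ is a two-sided Brownian motion. Let $\mathcal W_t:=\sigma(W_r:r\le t)$ for $t\ge0$. Adding
a drift $u$ on $[0,T]$ to $W$ adds $\partial^{-1-\alpha}u$ to $X$.

\smallskip
\emph{Step 1: Reduction to $m=0$.}
We use the Girsanov transformation of \cite{NO}. We have $U=X+\partial^{-1-\alpha}u$ with the adapted
process $u:=\partial^\alpha\beta(U)$. If $\alpha<0$, then $u$ is bounded. If $\alpha>0$, choose
$\alpha<\gamma<\gamma'<H$. Since $\beta$ is bounded and Lipschitz,
\[
|u_t|\le C\bigl(t^{-\alpha}+1+[X]_{\gamma'}^{\gamma/\gamma'}\bigr),
\]
where $[X]_{\gamma'}$ is the H\"older seminorm on $[0,T]$. In both cases, by Fernique's theorem,
$\int_0^Tu^2$ has all exponential moments. So the density
$\exp(-\int u\,dW-\frac12\int u^2)$ has moments of all positive and negative orders. Under the
corresponding measure $\tilde\PP$, the process $U$ has the law of $X$.

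For $p>1$ and any gain $G$, H\"older's inequality gives
$\E e^{-G/p}\le C_p(\tilde\E e^{-G})^{1/p}$, and the same holds with the two measures exchanged. Each
of the two values is therefore at least $1/p$ times the other, less a constant independent of
$\delta$. As $p>1$ is arbitrary, we may assume that $S=F(X)$.

\smallskip
\emph{Step 2: A martingale measure.}
Let $u$ be $(\mathcal W_t)$-adapted, and set $\tilde X:=X+\partial^{-1-\alpha}u$. The entropy of the law
of $W+\int u$ relative to that of $W$ is at most $\frac12\E\int_0^Tu^2$. This is F\"ollmer's
inequality \cite{Lehec}, applied conditionally on $\mathcal W_0$. The same bound then holds for the law
of $\tilde X$ relative to that of $X$. Suppose that
\begin{equation}\label{eq:mart}
\E\bigl[F(\tilde X_{t'})-F(\tilde X_t)\,\big|\,\mathcal W_{t-\delta}\bigr]=0,
\qquad\delta\le t\le t'\le T .
\end{equation}
Since $\tilde X$ is adapted, every gain then has mean zero under the law of $\tilde X$.
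Lemma~\ref{lem:dual} yields
\begin{equation}\label{eq:upper}
\cV_\delta(S)\le\tfrac12\,\E\int_0^Tu_t^2\,dt .
\end{equation}
We construct such a drift in the form $u=u^{(1)}+u^{(2)}+u^{(3)}$.

The first term shortens the memory. With $K$ and $\kappa$ from Lemma~\ref{lem:kernel}, let
\[
K_\delta(t):=\delta^\alpha K(t/\delta),\qquad
u^{(1)}_t:=\int_0^t\delta^{-1}\kappa\bigl((t-r)/\delta\bigr)\,dW_r .
\]
By the stochastic Fubini theorem,
$X_t+\partial^{-1-\alpha}u^{(1)}_t=\int_0^tK_\delta(t-r)\,dW_r+Z_t$. The kernel $K_\delta$ equals the
constant $c:=K(1)\,\delta^\alpha$ on $[\delta,\infty)$.

The second term cancels $Z$ after time $\delta$. Fix a smooth $\chi$ with $\chi=0$ on $[0,\frac12]$ and
$\chi=1$ on $[1,\infty)$. The process $\phi_t:=\chi(t/\delta)Z_t$ is smooth and
$\mathcal W_0$-measurable. Put $u^{(2)}:=-\partial^\alpha\phi'$, so that
$\partial^{-1-\alpha}u^{(2)}=-\phi$.

The third term compensates for the curvature of $F$. Let $w:=\int_0^\delta K_\delta^2$, and let $F_w$ be
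the convolution of $F$ with the centered normal law of variance $w$. The derivatives of $F_w$ obey the
same bounds as those of $F$. Hence the function
\[
b:=-\frac{c^2}{2}\,\frac{F_w''}{F_w'}
\]
has supremum norm and Lipschitz constant at most $Cc^2$. Let $R$ solve
\[
R_t=cW_t+\int_0^tb(R_r)\,dr .
\]
By It\^o's formula, $dF_w(R_t)=cF_w'(R_t)\,dW_t$, so $F_w(R)$ is a martingale. Set $u^{(3)}:=0$ on
$[0,\delta]$ and $u^{(3)}_{\delta+t}:=\partial^\alpha b(R)(t)$. Then
$\partial^{-1-\alpha}u^{(3)}_{\delta+t}=\int_0^tb(R_r)\,dr$.

Adding the three contributions, we find for $0\le t\le T-\delta$ that
\[
\tilde X_{t+\delta}=R_t+\int_t^{t+\delta}K_\delta(t+\delta-r)\,dW_r .
\]
The integral is normal with variance $w$ and independent of $\mathcal W_t$. Therefore
$\E[F(\tilde X_{t+\delta})\,|\,\mathcal W_t]=F_w(R_t)$. Since this is a martingale, \eqref{eq:mart} holds.

\smallskip
\emph{Step 3: The cost of the three drifts.}
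Write $\|\cdot\|_2$ for the norm of $L^2(\PP)$, and $E_i:=\E\int_0^T|u^{(i)}_t|^2dt$. By
Lemma~\ref{lem:kernel} and the It\^o isometry,
\[
E_1\le\alpha^2T/\delta .
\]
We show that $E_2$ and $E_3$ are finite and $o(1/\delta)$.

By scaling, the $j$-th derivative of $Z$ at $t$ has norm $C_jt^{H-j}$. So
$\|\phi^{(j)}_t\|_2\le Ct^{H-j}\mathbf 1_{t\ge\delta/2}$ for $j=1,2$. If $\alpha<0$, then
\[
\|u^{(2)}_t\|_2\le C\,\mathbf 1_{t\ge\delta/2}\int_0^t(t-r)^{-\alpha-1}r^{H-1}dr
\le Ct^{-1/2}\mathbf 1_{t\ge\delta/2},
\]
and $E_2\le C\log(2T/\delta)$. If $\alpha>0$, then $u^{(2)}=-\partial^{\alpha-1}\phi''$. The kernel
$t^{-\alpha}$ is square integrable on $(0,T)$, so Minkowski's inequality gives
\[
E_2\le C\Bigl(\int_0^T\|\phi''_t\|_2\,dt\Bigr)^2\le C\delta^{2H-2}=o(1/\delta).
\]

Next, $F_w(R)$ has volatility at most $C|c|$ and $F_w^{-1}$ is Lipschitz. Hence
\begin{equation}\label{eq:R}
\|R_t-R_r\|_2\le C|c|\,|t-r|^{1/2}.
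\end{equation}
If $\alpha>0$, then $c$ is bounded. Since $\alpha<\frac12$, the definition of $\partial^\alpha$ and
\eqref{eq:R} give $\|u^{(3)}_{\delta+t}\|_2\le C(1+t^{-\alpha})$, and $E_3\le C$.

If $\alpha<0$, then $c$ is large and we must use cancellation in $b(R)$. For $0\le x\le t$ let
\[
N_t(x):=\int_{t-x}^tb(R_r)\,dr=R_t-R_{t-x}-c\,(W_t-W_{t-x}).
\]
The first expression is bounded by $Cc^2x$. By \eqref{eq:R}, the second has norm at most
$C(c^2x)^{1/2}$. So $\|N_t(x)\|_2\le C(c^2x)^\nu$ for every $\nu\in[\frac12,1]$. Integration by parts
gives
\[
\Gamma(-\alpha)\,u^{(3)}_{\delta+t}=t^{-\alpha-1}N_t(t)+(1+\alpha)\int_0^tx^{-\alpha-2}N_t(x)\,dx .
\]
For $\nu\in(1-|\alpha|,1)$ it follows that $\|u^{(3)}_{\delta+t}\|_2\le C|c|^{2\nu}$, and thus
$E_3\le C\delta^{-4|\alpha|\nu}$. Because $4|\alpha|(1-|\alpha|)<1$, we can choose $\nu$ with
$4|\alpha|\nu<1$. Then $E_3=o(1/\delta)$.

By \eqref{eq:upper} and the triangle inequality, $\cV_\delta(S)$ is finite and
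$\limsup_{\delta\downarrow0}\delta\,\cV_\delta(S)\le\alpha^2T/2$.

\smallskip
\emph{Step 4: The lower bound.}
We now normalize the noise so that $S=F(B^H)$. As $F$ is strictly increasing, $S$ and $B^H$ generate the
same filtration. Fix $0<\rho<\alpha^2/2$, and take $D$ and $M$ from Lemma~\ref{lem:bounded}. Let
\[
h:=\delta/D,\qquad n:=\lfloor T/h\rfloor,\qquad\xi_j:=h^{-H}\bigl(B^H_{jh}-B^H_{(j-1)h}\bigr).
\]
On $((j-1)h,jh]$, for $D<j\le n$, hold the position
\[
\gamma_j:=\frac{h^{-H}\,\theta_j}{F'\bigl(B^H_{(j-1-D)h}\bigr)} .
\]
It is bounded and known at time $(j-1)h-\delta$. Let $G$ be the resulting gain, and let
$G_0:=\sum_j\theta_j\xi_j$. By the mean value theorem,
\[
|G-G_0|\le CMh^H\sum_{j>D}|\xi_j|\sum_{i=j-D}^j|\xi_i|\le\varepsilon_n|\xi|^2,
\qquad\varepsilon_n:=CM(D+1)h^H=O(n^{-H}),
\]
where $\xi=(\xi_1,\dots,\xi_n)$. The covariance matrix $\Sigma_n$ of $\xi$ has trace $n$. Summing the
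absolute values in a row gives $\|\Sigma_n\|=O(n^{(2H-1)^+})$, so $\varepsilon_n\|\Sigma_n\|\to0$. For each
fixed $\lambda>0$ and large $n$, therefore,
\[
\log\E e^{\lambda\varepsilon_n|\xi|^2}=-\tfrac12\log\det(\Id-2\lambda\varepsilon_n\Sigma_n)
\le2\lambda\varepsilon_nn=o(n).
\]
For $p>1$, H\"older's inequality and Lemma~\ref{lem:bounded} now give
\[
\log\E e^{-G/p}\le\frac1p\log\E e^{-G_0}+o(n)\le-\frac{\rho n}{pD}+o(n).
\]
Since $\delta n/D\to T$, we obtain $\liminf_{\delta\downarrow0}\delta\,\cV_\delta(S)\ge\rho T/p$. Let
$p\downarrow1$ and $\rho\uparrow\alpha^2/2$.
\end{proof}

\begin{remark}
The two bounds produce the constant by unrelated computations. The lower bound inherits it from the
Mehler--Fock integral in Lemma~\ref{lem:J}, and the upper bound from the Mellin transform in
Lemma~\ref{lem:kernel}. The derivative of the kernel $K$ is a multiple of $t^{\alpha-1}(1-t)^\alpha$ on
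$(0,1)$. This choice is suggested by the coefficients of the classical orthogonal polynomials for the
weight $|1-e^{i\omega}|^{2\alpha}$ on the circle.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For centered, mean-square continuous Gaussian markets, the value of every deterministic schedule is
the mass of a region under one measure, and that measure is determined by the mutual information
between past and future. For fractional Brownian motion the measure is explicit, and the behavior of
its density near the diagonal gives the rate $(H-\frac12)^2/(2\delta)$. For scalar fractional
diffusions with bounded smooth coefficients and volatility bounded away from zero, the rate is the
same.

Several questions remain. We have described the optimal terminal wealth as a limit of gains of explicit
linear strategies, but we have not represented it as the integral of a single position process.
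Theorem~\ref{thm:sde} does not cover the geometric model $\sigma(x)=x$, systems of equations, or
corrections to the leading order. Finally, Lemma~\ref{lem:elim} requires nested information. When
different assets are seen or traded with different delays, the finite-dimensional decomposition of
\cite{DZ26} still applies, but the elimination used here does not.

\appendix

\section{Proof of the duality lemma}\label{app:duality}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
All measures $\QQ$ below have finite entropy. For $G\in\mathcal K$, the Gibbs variational formula states
that
\[
-\log\E e^{-G}=\min_\QQ\Psi_G(\QQ),\qquad\Psi_G(\QQ):=\E_\QQ G+\Ent(\QQ\,|\,\PP).
\]
This gives the inequality $\le$. For the converse, assume that the supremum $v$ is finite.

Let $\epsilon>0$ and $G_1,\dots,G_n\in\mathcal K$. We claim that some $\QQ$ satisfies
$\Psi_{G_i}(\QQ)\le v+\epsilon$ for all $i$. Otherwise the convex set of those $y\in\R^n$ that dominate
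$(\Psi_{G_i}(\QQ))_{i\le n}$ for some $\QQ$ is disjoint from $(-\infty,v+\epsilon]^n$. Separating the two
sets yields a convex combination $G$ of the $G_i$ with $\Psi_G\ge v+\epsilon$ everywhere. This
contradicts the Gibbs formula.

The densities with $\Ent(\QQ\,|\,\PP)\le v+1$ form a weakly compact subset of $L^1$. On this set the
entropy is weakly lower semicontinuous. The map $\QQ\mapsto\E_\QQ G$ is weakly continuous there, because
\[
\E_\QQ\bigl[|G|\mathbf 1_{|G|>M}\bigr]\le\lambda^{-1}\bigl(v+1+\log\E e^{\lambda|G|\mathbf 1_{|G|>M}}\bigr)
\]
is uniformly small when first $\lambda$ and then $M$ are large. By the claim, used with $G_1=0$, and the
finite intersection property, there is a $\QQ$ with $\Psi_G(\QQ)\le v$ for all $G\in\mathcal K$. Since
$\mathcal K$ is linear, $\E_\QQ G=0$ for all $G\in\mathcal K$, and $\Ent(\QQ\,|\,\PP)\le v$.
\end{proof}

\section{Proof of the two-interval formula}\label{app:hankel}

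The argument combines the M\"obius invariance of the kernel $|u-v|^{2H-2}$, familiar from \cite{Lieb},
with the classical description of the past and future of a stationary process by a Hankel operator
\cite{DM}. We use the following facts from \cite[Lemmas~1 and~3, Corollary~2 and (25)]{NS}. Let
$C_H:=\Gamma(2H+1)\sin\pi H$ and $B(\varphi):=-\int\varphi'(u)B^H_u\,du$.
\begin{enumerate}
\item[(a)] The variables $B(\varphi)$ with $\varphi\in C_c^\infty(a,b)$ are dense in $\cH(a,b)$, and
\[
\Var B(\varphi)=\frac{C_H}{2\pi}\int|\hat\varphi(\omega)|^2|\omega|^{1-2H}d\omega,
\qquad\hat\varphi(\omega):=\int\varphi(u)e^{-i\omega u}du .
\]
\item[(b)] If $\varphi_1,\varphi_2$ have disjoint supports, then
\[
\Cov(B(\varphi_1),B(\varphi_2))=H(2H-1)\iint\varphi_1(u)\varphi_2(v)|u-v|^{2H-2}du\,dv .
\]
For $H>\frac12$ this is the usual formula, valid for all supports.
\item[(c)] Multiplication by the indicator of a half-line is bounded for the norm in (a).
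\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:hankel}]
By stationarity of the increments we may take $a=0$.

\smallskip
\emph{Step 1: Passage to a stationary process.}
Let $u(x):=b/(1+e^{-x})$, which maps $\R$ onto $(0,b)$. A direct computation gives
\[
|u(x)-u(y)|^2=4\,u'(x)\,u'(y)\sinh^2\frac{x-y}2 .
\]
To $\varphi\in C_c^\infty(0,b)$ associate $\psi(x):=\varphi(u(x))\,u'(x)^H$. Then the covariance in (b)
equals
\begin{equation}\label{eq:sinh}
H(2H-1)\iint\psi_1(x)\,\psi_2(y)\,\Bigl|2\sinh\frac{x-y}2\Bigr|^{2H-2}dx\,dy .
\end{equation}
For $H>\frac12$ and $\operatorname{Re}z\ge0$, the beta integral gives
\[
\int_0^\infty\Bigl(2\sinh\frac r2\Bigr)^{2H-2}e^{-zr}dr=\frac{\Gamma(1-H+z)\,\Gamma(2H-1)}{\Gamma(H+z)} .
\]
Adding the values at $z=\pm i\xi$ and using the reflection formula, we obtain
\begin{equation}\label{eq:spectral}
\Var B(\varphi)=\frac{C_H}{2\pi}\int|\hat\psi(\xi)|^2\,|\ga(i\xi)|^2d\xi,\qquad
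\ga(z):=\frac{\Gamma(1-H+z)}{\Gamma(\frac12+z)} .
\end{equation}
For fixed $\varphi$, both sides are real analytic in $H\in(0,1)$, the left one by (a). So
\eqref{eq:spectral} holds for all $H$.

\smallskip
\emph{Step 2: Coordinates on the two spaces.}
Let $x_-:=u^{-1}(s)$ and $x_+:=u^{-1}(t)$. Then $\ell:=x_+-x_-=\log\frac{t(b-s)}{s(b-t)}$. For
$\varphi_-\in C_c^\infty(0,s)$ and $\varphi_+\in C_c^\infty(t,b)$, define $f_\pm\in L^2(0,\infty)$ by their
Laplace transforms,
\[
\int_0^\infty f_\pm(r)e^{-zr}dr=\ga(z)\int_0^\infty\psi_\pm(x_\pm\pm r)\,e^{-zr}dr .
\]
This is legitimate by the Paley--Wiener theorem, since Stirling's formula shows that
$\ga(z)(1+z)^\alpha$ is bounded, with bounded reciprocal, on $\operatorname{Re}z\ge0$. By
\eqref{eq:spectral}, $\Var B(\varphi_\pm)=C_H\|f_\pm\|^2$.

For each sign, the closure of the set of all $f_\pm$ is a subspace invariant under right shifts. The
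function $re^{-r}$ is a limit in the Sobolev space $H^1$ of functions in $C_c^\infty(0,\infty)$. So this
subspace contains the function with Laplace transform $\ga(z)(1+z)^{-2}$, which is outer. By the
Beurling--Lax theorem, the subspace is all of $L^2(0,\infty)$. Thus
$B(\varphi_\pm)\mapsto C_H^{1/2}f_\pm$ extend to isometries of $\cH(0,s)$ and of $\cH(t,b)$ onto
$L^2(0,\infty)$.

\smallskip
\emph{Step 3: The cross-covariance.}
Let $z_n:=n+1-H$, and insert the binomial series
\[
\Bigl(2\sinh\frac r2\Bigr)^{2H-2}=\sum_{n\ge0}\frac{\Gamma(n+2-2H)}{n!\,\Gamma(2-2H)}\,e^{-z_nr},\qquad r>0,
\]
into \eqref{eq:sinh}. We have $\ga(z_n)=\Gamma(n+2-2H)/\Gamma(n+\frac32-H)$, and the reflection formula
gives $H(2H-1)/\Gamma(2-2H)=C_H\sin(\pi\alpha)/\pi$. Therefore, by \eqref{eq:h},
\begin{align*}
\Cov\bigl(B(\varphi_+),B(\varphi_-)\bigr)
&=C_H\frac{\sin\pi\alpha}\pi\sum_nc_ne^{-z_n\ell}
\int_0^\infty f_+(r)e^{-z_nr}dr\int_0^\infty f_-(r)e^{-z_nr}dr\\
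&=C_H\,\langle f_+,\HH_\ell f_-\rangle .
\end{align*}
In these coordinates the orthogonal projection from $\cH(0,s)$ to $\cH(t,b)$ is $\HH_\ell$. Hence the
mutual information is $\Phi(\ell)$.

Finally, by (c) there is a constant $C\ge1$, depending only on $H$, such that
$\Var B(\varphi_+-\varphi_-)\le C\,\Var B(\varphi_++\varphi_-)$. If $B(\varphi_+)$ and $B(\varphi_-)$ have unit
variance and correlation $-r$, this reads $1+r\le C(1-r)$. Thus $\|\HH_\ell\|\le(C-1)/(C+1)<1$ for all
$\ell>0$.
\end{proof}

\end{document}
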